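\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Square-root perturbation bounds for Markov chains\\ in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
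\maketitle

\begin{abstract}
The Wasserstein perturbation bound of Rudolf and Schweizer multiplies the one-step error of an approximate Markov chain by the contraction time of the exact chain. We split the error into a part that moves mass and a part that reweights it, and prove that the second part is amplified only by the square root of the contraction time. The estimate is uniform in time and allows for unbounded metrics, non-reversible chains and mutually singular kernels. Without a reweighting part it is the bound of Rudolf and Schweizer, with the same constants. The new first-order coefficient is exact for every reversible, Wasserstein ergodic chain on a bounded metric space. In total variation we determine, for each such chain, the worst effect of time-dependent perturbations up to absolute constants. We also treat geometrically ergodic chains, noisy Metropolis-Hastings algorithms and approximate Gibbs samplers.
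\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms are not run in the form in which they were designed. Likelihoods are estimated from subsamples, normalizing constants are replaced by simulations, and states are rounded. The implemented transition kernel $\wt P$ then differs from the ideal kernel $P$. Since accuracy in a single step is expensive, one needs to know how much of it is required to keep the long-run bias small.

A general answer is the Wasserstein perturbation bound of Rudolf and Schweizer \cite[Theorem~3.1]{RS18}. If $P^n$ contracts a Wasserstein distance by the factor $C\rho^n$, then a one-step error of size $\gamma$ causes a bias of order at most $\gamma/(1-\rho)$ at all times. This product of a one-step error and a convergence time is the typical form of a perturbation bound, see the survey \cite{RSQ24}. It is attained if every step pushes the state in the same direction. However, many approximations mainly change the probabilities of moves which the ideal chain makes anyway. Such changes have to compete with the randomness of the chain, and a Wasserstein distance between kernels does not register this.

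We therefore describe the one-step error by two numbers, a transport error $\gamma$ and a reweighting error $\eps$. Our first main result, Theorem~\ref{thm:main}, assumes the same ergodicity of $P$ as \cite{RS18}. Under a second moment condition it gives a bias of order
\[
\frac{\gamma}{1-\rho}+\frac{\eps}{\sqrt{1-\rho}} .
\]
The user is free to choose the splitting. Declaring the whole error to be transport returns \cite[Theorem~3.1]{RS18} under its original hypotheses. Other splittings can gain a factor of order $(1-\rho)^{-1/2}$ for the same pair of kernels.

The theorem contains a finer coefficient $\Sigma$ in front of $\eps$, determined by the decay of variances along the ideal chain. Our second main result, Theorem~\ref{thm:opt}, shows that $\Sigma$ is the exact coefficient for each individual reversible chain when the metric is bounded. For the total variation distance it also gives matching upper and lower bounds over the whole range of $\gamma$ and $\eps$. In between, Theorem~\ref{thm:geom} carries the square-root gain over to the bound for geometrically ergodic chains in \cite[Theorem~3.2]{RS18}. Section~\ref{sec:appl} contains three applications.

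\subsection{Related literature}

Bounds that are linear in the convergence time were obtained by Mitrophanov \cite{Mi05} for uniformly ergodic chains. Versions for Wasserstein distances and weighted norms are in \cite{JM17,MRS20,PS14,RS18}, and an $L^2$ version is in \cite{NR21}.

Square-root behavior is known in two settings. The first is that of Gibbs samplers. Lin, Liu and Smith \cite{LLS23} established it for graphical models whose exact and perturbed stationary distributions factorize in the same way. Lin, Smith and Zhao \cite{LSZ26} weakened these assumptions. Their Theorem~3.2 covers approximate block updates on a finite product space when the target satisfies a block factorization of entropy. Both papers concern stationary distributions. Our results show that the phenomenon needs no spatial structure.

The second setting is that of information inequalities. Relative entropy adds up along paths, so Pinsker's inequality produces the square root of the time horizon, as in \cite{Da17}. Dupuis et al.\ \cite{DKPP16} and Birrell and Rey-Bellet \cite{BR20} bound the bias of time averages in terms of the relative entropy rate. For reversible processes with a Poincar\'e inequality, the leading coefficient in \cite{BR20} is given by the asymptotic standard deviation. These bounds require absolute continuity, which rounding already destroys. They also cannot simply be added to the bound of \cite{RS18} through an intermediate kernel, since that kernel need not inherit the ergodicity of $P$. We know of no earlier estimate for $n$th step distributions that contains \cite[Theorem~3.1]{RS18} and has the square-root gain.

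Gaining a square root by summing conditional variances is an idea used by Azar, Munos and Kappen \cite{AMK13} for discounted Markov decision processes. Here the variances belong to the perturbed chain, whose law may be singular to that of the ideal chain. The main step of our proof compares their tail sums with those of the ideal chain, using the very Wasserstein distance that is being estimated.

\section{Wasserstein ergodicity and one-step errors}\label{sec:prelim}

Let $G$ be a Polish space with at least two points and let $d$ be a lower semi-continuous metric on it. All functions are Borel measurable. We write $\mu(f)$, $\Var_\mu(f)$ and $\sd_\mu(f)$ for the mean, variance and standard deviation of $f$ under $\mu$. Let $\mathcal L$ be the set of bounded functions with Lipschitz constant $\norm{f}_\Lip\le1$. The Wasserstein distance $W(\mu,\nu)$ is the infimum of $\E\, d(X,Y)$ over $X\sim\mu$ and $Y\sim\nu$. By Kantorovich-Rubinstein duality \cite[Theorem~1.14]{Vi03},
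\[
W(\mu,\nu)=\sup_{f\in\mathcal L}\abs{\mu(f)-\nu(f)} .
\]
The trivial metric $d(x,y)=2\cdot\mathbf 1_{x\ne y}$ gives $\norm{\mu-\nu}_\tv=\sup_{\abs f\le1}\abs{\mu(f)-\nu(f)}$. For a transition kernel $P$ put
\[
\tau(P)=\sup_{x\ne y}\frac{W(\delta_xP,\delta_yP)}{d(x,y)} .
\]
This coefficient is submultiplicative and satisfies $\norm{Pf}_\Lip\le\tau(P)\norm f_\Lip$. The following condition is the one used in \cite{RS18}.

\begin{ass}[Wasserstein ergodicity]\label{ass:W}
There are $C\ge1$ and $\rho\in(0,1)$ with $\tau(P^n)\le C\rho^n$ for all $n\in\N_0$.
\end{ass}

Let $\wt P$ be a second kernel. We call two functions $a,b\colon G\to[0,\infty)$ an \emph{error pair} for $\wt P$ if
\begin{equation}\label{eq:pair}
\abs{\wt Pf(x)-Pf(x)}\le a(x)\norm f_\Lip+b(x)\sd_{\delta_x\wt P}(f)
\end{equation}
for all $x\in G$ and all bounded Lipschitz functions $f$. Here $a$ is the transport error and $b$ the reweighting error. To produce error pairs we use
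\[
\chi^2(\mu\,|\,\nu)=\int\Big(\frac{\dint\mu}{\dint\nu}-1\Big)^2\dint\nu,
\qquad
H(\mu,\nu)^2=\int\big(\sqrt{\dint\mu}-\sqrt{\dint\nu}\big)^2,
\]
where $\chi^2(\mu\,|\,\nu)=\infty$ unless $\mu\ll\nu$.

\begin{lem}\label{lem:pairs}
\begin{enumerate}
\item[(i)] Suppose that a kernel $P'$ satisfies $W(\delta_xP,\delta_xP')\le a(x)$ and $\chi^2(\delta_xP'\,|\,\delta_x\wt P)\le b(x)^2$ for all $x$. Then $(a,b)$ is an error pair.
\item[(ii)] If $d\le D$ and $H(\delta_xP,\delta_x\wt P)\le h(x)$ for all $x$, then $(Dh^2,2h)$ is an error pair.
\item[(iii)] Let $(a,b)$ be an error pair for $\wt P$, and let $\iota\colon G\to G$ satisfy $d(y,\iota(y))\le\eta$ for all $y$. Then $(a+\eta(1+b),b)$ is an error pair for the kernel that makes a step of $\wt P$ and then applies $\iota$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $x$ and $f\in\mathcal L$, and subtract a constant so that $\wt Pf(x)=0$. In (i) we have $\abs{Pf(x)-P'f(x)}\le a(x)$, and $\abs{P'f(x)}\le b(x)\sd_{\delta_x\wt P}(f)$ by the Cauchy-Schwarz inequality. In (ii) let $u^2$ and $v^2$ be densities of $\delta_xP$ and $\delta_x\wt P$ with respect to a common measure. Since $\abs f\le D$,
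\[
\abs{Pf(x)}=\Big|\int f(u-v)^2+2\int fv(u-v)\Big|\le Dh(x)^2+2h(x)\sd_{\delta_x\wt P}(f).
\]
In (iii), replacing $f$ by $f\circ\iota$ changes its mean and its standard deviation by at most $\eta$ each.
\end{proof}

Next we define the coefficient that will multiply the reweighting error. Fix an initial distribution $p_0$ and let $p_i=p_0P^i$. A sequence $\lambda_0\ge\lambda_1\ge\dots\ge0$ is a \emph{variance envelope} of $f\in\mathcal L$ if
\[
\Var_{p_i}(P^jf)\le\sum_{k\ge j}\lambda_k^2\qquad\text{for all }i,j\in\N_0 .
\]
Set
\[
\Sigma=\sup_{f\in\mathcal L}\ \inf\Big\{\sum_{k\ge0}\lambda_k:\ (\lambda_k)\text{ is a variance envelope of }f\Big\}.
\]
This number does not depend on the perturbation. Its definition is motivated by an elementary majorization inequality of Hardy-Littlewood-P\'olya type.

\begin{lem}\label{lem:maj}
Let $\lambda_0\ge\lambda_1\ge\dots\ge0$ and $v_k\ge0$. If $\sum_{k\ge j}v_k^2\le\sum_{k\ge j}\lambda_k^2$ for all $j\in\N_0$, then $\sum_kv_k\le\sum_k\lambda_k$.
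\end{lem}

\begin{proof}
By adding $\eta2^{-k}$ and letting $\eta\downarrow0$ we may assume $\lambda_k>0$. Write $1/\lambda_k=\sum_{j\le k}c_j$ with $c_j\ge0$. Then
\[
\sum_k\frac{v_k^2}{\lambda_k}=\sum_jc_j\sum_{k\ge j}v_k^2\le\sum_jc_j\sum_{k\ge j}\lambda_k^2=\sum_k\lambda_k,
\]
and the claim follows from $(\sum_kv_k)^2\le\sum_k\lambda_k\cdot\sum_kv_k^2/\lambda_k$.
\end{proof}

If $P$ has a stationary distribution $\pi$, define $h_k(f)\ge0$ by
\begin{equation}\label{eq:hk}
h_k(f)^2=\Var_\pi(P^kf)-\Var_\pi(P^{k+1}f).
\end{equation}
The sum of these numbers is known from Hannan's condition for the central limit theorem \cite{Ha73}.

\begin{prop}\label{prop:Sigma}
Let Assumption~\ref{ass:W} hold and put $s_*=\sup_i\sup_{f\in\mathcal L}\sd_{p_i}(f)$.
\begin{enumerate}
\item[(i)] We have $\Sigma\le Cs_*\sqrt{(1+\rho)/(1-\rho)}$.
\item[(ii)] If $p_0=\pi$ and $P$ has norm $\beta<1$ on the centered functions in $L^2(\pi)$, then $\Sigma\le s_*\sqrt{(1+\beta)/(1-\beta)}$.
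\item[(iii)] If $p_0=\pi$ and $P$ is reversible with respect to $\pi$, then $\Sigma=\sup_{f\in\mathcal L}\sum_kh_k(f)$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i) use the envelope $\lambda_k=Cs_*\sqrt{1-\rho^2}\,\rho^k$, and for (ii) use $\lambda_k=s_*\sqrt{1-\beta^2}\,\beta^k$. In (iii) the spectral theorem gives a finite measure $\mu_f$ on $[-1,1]$ with $h_k(f)^2=\int t^{2k}(1-t^2)\,\mu_f(\dint t)$, so $h_k(f)$ is nonincreasing in $k$. Since $P^kf(x)-P^kf(y)\to0$ boundedly, $\Var_\pi(P^kf)\to0$. Hence $\sum_{k\ge j}h_k(f)^2=\Var_\pi(P^jf)$. Thus $(h_k(f))$ is an envelope, and by Lemma~\ref{lem:maj} no envelope has a smaller sum.
\end{proof}

\section{Perturbation bounds}

The ideal chain has kernel $P$ and distributions $p_n=p_0P^n$. The perturbed chain starts from $\wt p_0$ and may use a different kernel in each step, so that $\wt p_{i+1}=\wt p_i\wt P_i$. We write $\wt P$ when the kernel does not depend on $i$.

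\subsection{Wasserstein perturbation bound}

Let $E\colon G\to[0,\infty)$ be a function with
\begin{equation}\label{eq:E}
\int_Gd(x,y)\,p_i(\dint y)\le E(x),\qquad x\in G,\ i\in\N_0 .
\end{equation}
If $d$ is bounded, the diameter is such a function. If $\pi$ is stationary, one may take $E(x)=\int d(x,y)\,\pi(\dint y)+CW(p_0,\pi)$ whenever this is finite.

\begin{thm}[Square-root perturbation bound]\label{thm:main}
Let Assumption~\ref{ass:W} hold and let $(a_i,b_i)$ be an error pair for $\wt P_i$, $i\in\N_0$. Fix $R\in(0,\infty)$, put $w=\max\{1,E/R\}$, and suppose that
\[
\gamma=\sup_i\wt p_i(a_iw),\qquad
\eps=\sup_i\wt p_i(b_i^2w^2)^{1/2},\qquad
\theta=\sup_i\wt p_i\big((E^2-R^2)_+\big)^{1/2}
\]
are finite. With $\Sigma_R=\min\{\Sigma,\,CR\sqrt{(1+\rho)/(1-\rho)}\}$ define
\begin{gather*}
B_n=C\Big(\rho^nW(p_0,\wt p_0)+(1-\rho^n)\frac{\gamma}{1-\rho}\Big),\\
F_n=B_n+\eps\Big(\Sigma_R+\frac{2C\theta}{\sqrt{1-\rho}}\Big),\qquad
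S=\frac{16C^2R\,\eps^2}{1-\rho}.
\end{gather*}
Then, for all $n\in\N_0$,
\begin{equation}\label{eq:main}
W(p_n,\wt p_n)\le F_n+\sqrt{F_nS}+S\le\tfrac32\,(F_n+S).
\end{equation}
If all $b_i$ vanish, then $W(p_n,\wt p_n)\le B_n$ holds with $w=1$, and $E$, $R$ and $\theta$ are not needed.
\end{thm}

\begin{proof}
\emph{Step 1: telescoping the means.}
Fix $n$ and $f\in\mathcal L$ with $p_n(f)=0$. Let $g_k=P^kf$, so that $\norm{g_k}_\Lip\le C\rho^k$. For $0\le k<n$ write $i=n-1-k$ and set
\[
A_k=(\wt P_i-P)g_k,\qquad v_k^2=\int_G\Var_{\delta_x\wt P_i}(g_k)\,\wt p_i(\dint x).
\]
Put $v_k=0$ for $k\ge n$. By \eqref{eq:pair} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:Ak}
\wt p_i(\abs{A_k}w)\le C\rho^k\gamma+\eps v_k .
\end{equation}
Since $\wt P_ig_k=g_{k+1}+A_k$ and $p_0(g_n)=0$, we have
\[
\wt p_n(f)=(\wt p_0-p_0)(g_n)+\sum_{k<n}\wt p_{n-1-k}(A_k).
\]
Consequently,
\begin{equation}\label{eq:Un}
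W(p_n,\wt p_n)\le U_n:=B_n+\eps\sup_f\sum_kv_k ,
\end{equation}
where the supremum runs over $f\in\mathcal L$ with $p_n(f)=0$. So far we have used only $w\ge1$, which proves the last assertion of the theorem.

From $p_{n-k}(g_k)=0$ and \eqref{eq:E} we obtain
\begin{equation}\label{eq:gk}
\abs{g_k}\le C\rho^kE\le C\rho^kRw,\qquad 0\le k\le n .
\end{equation}
Thus $v_k^2\le\wt p_{n-k}(g_k^2)\le C^2(R^2+\theta^2)$ for $k<n$. Also $W(p_0,\wt p_0)\le\wt p_0(E)<\infty$. Hence every $U_n$ is finite, and so is
\[
Y_n=\max_{0\le l\le n}\rho^{\,n-l}U_l .
\]

\emph{Step 2: telescoping the variances.}
For $k<n$ and $i=n-1-k$,
\[
v_k^2=\wt p_{i+1}(g_k^2)-\wt p_i\big((g_{k+1}+A_k)^2\big)
\le\wt p_{n-k}(g_k^2)-\wt p_{n-k-1}(g_{k+1}^2)+2\,\wt p_i(\abs{g_{k+1}A_k}).
\]
Fix $j<n$ and sum over $j\le k<n$. By \eqref{eq:gk} and \eqref{eq:Ak},
\begin{equation}\label{eq:tail}
\sum_{k\ge j}v_k^2\le\wt p_{n-j}(g_j^2)+2CR\rho^j\sum_{k<n}(C\rho^k\gamma+\eps v_k)
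\le\wt p_{n-j}(g_j^2)+2CR\rho^jY_n .
\end{equation}

\emph{Step 3: comparison with the ideal chain.}
Let $\varphi_j=\min\{g_j^2,\,C^2\rho^{2j}R^2\}$. This function has Lipschitz constant at most $2C^2\rho^{2j}R$. By \eqref{eq:gk}, it satisfies $g_j^2\le\varphi_j+C^2\rho^{2j}(E^2-R^2)_+$. Therefore
\[
\wt p_{n-j}(g_j^2)\le p_{n-j}(\varphi_j)+2C^2\rho^{2j}R\,W(p_{n-j},\wt p_{n-j})+C^2\rho^{2j}\theta^2 .
\]
By \eqref{eq:Un} we have $\rho^jW(p_{n-j},\wt p_{n-j})\le Y_n$. Moreover,
\[
p_{n-j}(\varphi_j)\le\min\{\Var_{p_{n-j}}(P^jf),\,C^2\rho^{2j}R^2\}.
\]
Let $(\lambda_k)$ be either a variance envelope of $f$ or the sequence $CR\sqrt{1-\rho^2}\,\rho^k$. In both cases $p_{n-j}(\varphi_j)\le\sum_{k\ge j}\lambda_k^2$. With $K^2=C^2(\theta^2+4RY_n)$, inequality \eqref{eq:tail} now gives
\[
\sum_{k\ge j}v_k^2\le\sum_{k\ge j}\lambda_k^2+K^2\rho^j=\sum_{k\ge j}\big(\lambda_k^2+K^2(1-\rho)\rho^k\big).
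\]
This also holds for $j\ge n$, where the left side vanishes. The summands on the right are nonincreasing, so Lemma~\ref{lem:maj} yields
\[
\sum_kv_k\le\sum_k\lambda_k+\frac{K\sqrt{1-\rho}}{1-\sqrt\rho}
\le\sum_k\lambda_k+\frac{2C(\theta+2\sqrt{RY_n})}{\sqrt{1-\rho}} .
\]
Taking the infimum over $(\lambda_k)$ and the supremum over $f$, we arrive at
\[
U_n\le F_n+\sqrt{SY_n},\qquad n\in\N_0 .
\]

\emph{Step 4: closing the estimate.}
For $l\le n$ we have $\rho^{n-l}F_l\le F_n$ and $\rho^{n-l}Y_l\le Y_n$. Multiply the last display for the index $l$ by $\rho^{n-l}$ and maximize over $l$. This gives $Y_n\le F_n+\sqrt{SY_n}$. As $Y_n$ is finite, it follows that $\sqrt{Y_n}\le\sqrt{F_n}+\sqrt S$, and then $Y_n\le F_n+\sqrt{F_nS}+S$. Since $W(p_n,\wt p_n)\le Y_n$, this proves \eqref{eq:main}.
\end{proof}

\begin{rem}\label{rem:RS}
Suppose that $V\colon G\to[1,\infty)$ satisfies
\begin{equation}\label{eq:drift}
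\wt PV\le\delta V+L
\end{equation}
with $\delta\in(0,1)$ and $L\in(0,\infty)$, and put $\kappa=\max\{\wt p_0(V),L/(1-\delta)\}$. By induction, $\wt p_i(V)\le\kappa$ for all $i$. Hence $\gamma$, $\eps$ and $\theta$ can be estimated through $\sup_i\wt p_i(u)\le\kappa\sup_xu(x)/V(x)$ for $u\ge0$.

In particular, if $W(\delta_xP,\delta_x\wt P)\le\gamma_0V(x)$, then $(\gamma_0V,0)$ is an error pair, and $\gamma\le\gamma_0\kappa$ for $w=1$. The last assertion of Theorem~\ref{thm:main} is then \cite[Theorem~3.1]{RS18}, and Step~1 reduces to its proof. Any gain in order has to come from the reweighting part, because the deterministic chains $x\mapsto\rho x$ and $x\mapsto\rho x+\gamma$, started at zero, attain $B_n$.
\end{rem}

The next corollary gives up the precise constants and displays the two time scales.

\begin{cor}\label{cor:simple}
In the setting of Theorem~\ref{thm:main}, choose $R$ with $\sup_i\wt p_i(E^2)\le R^2$. Then
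\begin{equation}\label{eq:simple}
W(p_n,\wt p_n)\le\frac32B_n+\frac{9CR\,\eps}{\sqrt{1-\rho}} .
\end{equation}
In particular, let \eqref{eq:drift} hold with $E^2\le V$ and $\kappa<\infty$, and let $(\gamma_0\sqrt V,\eps_0)$ be an error pair for $\wt P$, with constants $\gamma_0,\eps_0\ge0$. Then
\[
W(p_n,\wt p_n)\le\frac32C\rho^nW(p_0,\wt p_0)+C\sqrt\kappa\,\Big(\frac{3\gamma_0}{1-\rho}+\frac{13\,\eps_0}{\sqrt{1-\rho}}\Big).
\]
\end{cor}

\begin{proof}
Put $t=C\eps/\sqrt{1-\rho}$. If $t\ge1/9$, use $W(p_n,\wt p_n)\le\wt p_n(E)\le R$. Otherwise, \eqref{eq:main} and $\theta\le R$ give
\[
W(p_n,\wt p_n)\le\tfrac32B_n+\tfrac32(\sqrt2+2+16t)Rt\le\tfrac32B_n+9Rt .
\]
For the second claim take $R=\sqrt\kappa$. Then $\wt p_i(w^2)\le2$, so that $\gamma\le\gamma_0\sqrt{2\kappa}$ and $\eps\le\sqrt2\,\eps_0$.
\end{proof}

\begin{rem}
If $P$ and $\wt P$ have stationary distributions $\pi$ and $\wt\pi$, take $p_0=\pi$ and $\wt p_0=\wt\pi$ and let $n\to\infty$. Then \eqref{eq:main} and \eqref{eq:simple} bound $W(\pi,\wt\pi)$, with $B_n$ replaced by $C\gamma/(1-\rho)$. Table~\ref{tab} compares Theorem~\ref{thm:main} with the closest earlier results.
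\end{rem}

\begin{table}[htb]
\centering\small
\caption{Settings of four perturbation bounds. The last row shows how the convergence time enters.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \cite[Theorem~3.1]{RS18} & \cite{BR20} & \cite[Theorem~3.2]{LSZ26} & Theorem~\ref{thm:main}\\
\hline\hline
Ideal chain & Wasserstein & functional & Gibbs sampler, & Wasserstein\\
 & ergodic & inequality & block factorization & ergodic\\
\hline
Error & transport & relative & relative & transport and\\
 & & entropy & entropy & reweighting\\
\hline
Singular kernels & yes & no & no & yes\\
\hline
Bound for & $n$th step law & time averages & stationary law & $n$th step law\\
\hline
Dependence & linear & square root & square root & linear for $\gamma$,\\
 & & & & square root for $\eps$\\
\hline
\end{tabular}
\end{table}

\subsection{Perturbation bounds for geometrically ergodic Markov chains}

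Let $V\colon G\to[1,\infty)$ be lower semi-continuous and write $\norm{\mu}_V=\sup_{\abs f\le V}\abs{\mu(f)}$. We now assume that $P$ is $V$-uniformly ergodic, that is,
\begin{equation}\label{eq:Vunif}
\norm{\delta_xP^n-\pi}_V\le CV(x)\rho^n,\qquad x\in G,\ n\in\N,
\end{equation}
with $C\ge1$ and $\rho\in(0,1)$. By an observation of Hairer and Mattingly \cite{HM11}, see \cite[Lemma~3.1]{RS18}, $\norm{\mu-\nu}_V$ is the Wasserstein distance for the metric $(V(x)+V(y))\mathbf 1_{x\ne y}$. We apply this to a small power of $V$. The use of a logarithmically small exponent follows the proof of \cite[Theorem~3.2]{RS18}.

\begin{thm}\label{thm:geom}
Assume \eqref{eq:Vunif}, \eqref{eq:drift} with $\kappa<\infty$, and $PV\le V+L$. Suppose that, for some $\gamma_0,\eps_0\ge0$, all $x$ and all bounded $f$,
\begin{equation}\label{eq:weak}
\abs{\wt Pf(x)-Pf(x)}\le\gamma_0V(x)\norm f_\infty+\eps_0V(x)^{1/4}\sd_{\delta_x\wt P}(f).
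\end{equation}
Put $K=\pi(V)+C\kappa$ and $\ell_0=\max\{4,\log(2C(1+L)K\kappa)\}$. Then, for every $\ell\ge\ell_0$ and $n\in\N$,
\[
\norm{p_n-\wt p_n}_\tv\le C\rho^n\norm{p_0-\wt p_0}_V
+17\,\kappa\,\gamma_0^{1-2/\ell}\frac{\ell}{1-\rho}
+98\,\kappa^{1/4}\eps_0\sqrt{\frac{\ell}{1-\rho}} .
\]
\end{thm}

\begin{proof}
By \eqref{eq:Vunif}, $\norm{(p_0-\wt p_0)P^n}_\tv\le C\rho^n\norm{p_0-\wt p_0}_V$, so we may assume $p_0=\wt p_0$. Let $r=1/\ell$ and $d(x,y)=(V(x)^r+V(y)^r)\mathbf 1_{x\ne y}$. The associated Wasserstein distance dominates the total variation distance. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm{\delta_xP^n-\pi}_{V^r}\le2^{1-r}\big(CV(x)\rho^n\big)^r .
\end{equation}
Hence Assumption~\ref{ass:W} holds with the constants $2C^r$ and $\rho^r$. Note that $1-\rho^r\ge(1-\rho)/\ell$.

We claim that
\[
a=2(2+2L)^rV^r(\gamma_0V)^{1-2r},\qquad b=\eps_0V^{1/4}
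\]
is an error pair. For $\gamma_0=0$ this is \eqref{eq:weak}, so let $\gamma_0>0$. Given $f\in\mathcal L$, subtract the constant $\inf(f+V^r)$ to achieve $\abs f\le V^r$. If $\gamma_0V(x)>1$, Jensen's inequality gives
\[
\abs{\wt Pf(x)-Pf(x)}\le2(V(x)+L)^r\le a(x).
\]
If $\gamma_0V(x)\le1$, let $f_T$ be $f$ truncated to $[-T,T]$, where $T=((2+2L)/\gamma_0)^r$. Truncation does not increase the standard deviation, and $\abs{f-f_T}\le T^{1-1/r}V$. Applying \eqref{eq:weak} to $f_T$ we obtain
\[
\abs{\wt Pf(x)-Pf(x)}-b(x)\sd_{\delta_x\wt P}(f)
\le\big(\gamma_0T+(2+2L)T^{1-1/r}\big)V(x)=2\gamma_0TV(x)\le a(x).
\]
This proves the claim.

Since $p_i(V)\le K$ and $\wt p_i(V)\le\kappa\le K$, we may use \eqref{eq:simple} with $E=V^r+K^r$ and $R=2K^r$. Then $w\le V^r$, and as $r\le1/4$,
\[
\gamma\le2(2+2L)^r\gamma_0^{1-2r}\kappa,\qquad\eps\le\eps_0\kappa^{1/4+r}.
\]
Therefore
\[
\norm{p_n-\wt p_n}_\tv\le6\big(2C(1+L)\big)^r\kappa\gamma_0^{1-2r}\frac{\ell}{1-\rho}
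+36(CK\kappa)^r\kappa^{1/4}\eps_0\sqrt{\frac{\ell}{1-\rho}} .
\]
By the choice of $\ell_0$, both $(2C(1+L))^r$ and $(CK\kappa)^r$ are at most $\exp(1)$.
\end{proof}

\begin{rem}
For $\eps_0=0$ the hypotheses are those of \cite[Theorem~3.2]{RS18}. If $0<\gamma_0\le\exp(-\ell_0)$, the choice $\ell=\log(1/\gamma_0)$ recovers that bound up to an absolute factor. On the other hand, suppose that $\chi^2(\delta_xP\,|\,\delta_x\wt P)\le\eps_0^2$ for all $x$. Then \cite[Theorem~3.2]{RS18} gives the order $\eps_0\log(1/\eps_0)/(1-\rho)$. Theorem~\ref{thm:geom} with $\gamma_0=0$ and $\ell=\ell_0$ gives the order $\eps_0/\sqrt{1-\rho}$.
\end{rem}

\subsection{Lower bounds}

We first construct, for an arbitrary stationary chain, a reweighting which shifts the mean of a given function. Recall $h_k(f)$ from \eqref{eq:hk}.

\begin{prop}\label{prop:lower}
Let $P$ have the stationary distribution $\pi$ and let $\sup f-\inf f\le D$ with $D\in(0,\infty)$. For $n\in\N$, $\eps>0$ and $\vartheta\in(0,1/2)$ there are kernels $\wt P_i$ with error pairs $(0,b_i)$ such that, for $\wt p_0=\pi$, we have $\sup_i\wt p_i(b_i^2)\le\eps^2$ and
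\[
\wt p_n(f)-\pi(f)\ge\sqrt{1-2\vartheta}\;\eps\sum_{k<n}h_k(f)-\frac{nD\eps^2}{2\vartheta}.
\]
\end{prop}

\begin{proof}
Let $(X_i)$ be the stationary chain with kernel $P$ and natural filtration $(\mathcal F_i)$. For $i<n$ put
\[
u_i(x,y)=P^{n-1-i}f(y)-P^{n-i}f(x),\qquad\xi_i=u_i(X_i,X_{i+1}),\qquad s_i=h_{n-1-i}(f).
\]
Then $\abs{u_i}\le D$, the $\xi_i$ are martingale differences with $\E\xi_i^2=s_i^2$, and $f(X_n)=P^nf(X_0)+\sum_{i<n}\xi_i$. Set
\[
\eps'=\eps\sqrt{1-2\vartheta},\qquad c_i=\min\{\eps'/s_i,\ \vartheta/D\},\qquad N_i=1+\sum_{l<i}c_l\xi_l ,
\]
where $\eps'/0=\infty$. Let $\sigma$ be the first $i\le n$ with $N_i<1-\vartheta$, and $\sigma=\infty$ if there is none. Kolmogorov's maximal inequality gives $\mathbb P(\sigma\le n)\le n\eps^2/\vartheta^2$. The stopped martingale $Z_i=N_{\min\{i,\sigma\}}$ has mean one and satisfies
\begin{equation}\label{eq:Zlow}
Z_i\ge1-2\vartheta+\vartheta\mathbf 1_{\sigma>i}.
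\end{equation}
By orthogonality of martingale differences,
\[
\E[Z_nf(X_n)]-\pi(f)=\sum_{i<n}c_i\,\E[\mathbf 1_{\sigma>i}\,\xi_i^2]
=\sum_{i<n}c_is_i^2-\E\sum_{\sigma\le i<n}c_i\xi_i^2 .
\]
For either value of $c_i$ we have $c_is_i^2\ge\eps's_i-D\eps^2/(4\vartheta)$. On $\{\sigma\le n\}$,
\[
\E\Big[\sum_{\sigma\le i<n}\xi_i^2\,\Big|\,\mathcal F_\sigma\Big]=\Var(f(X_n)\mid\mathcal F_\sigma)\le D^2/4 .
\]
Hence $\E\sum_{\sigma\le i<n}c_i\xi_i^2\le nD\eps^2/(4\vartheta)$, and $\E[Z_nf(X_n)]-\pi(f)$ obeys the asserted lower bound.

It remains to realize this expectation by a Markov chain. Let $z_i(x)=\E[Z_i\mid X_i=x]$ and $q_i(x)=\mathbb P(\sigma>i\mid X_i=x)$. By \eqref{eq:Zlow} we can choose versions with $0\le q_i\le1$ and $z_i\ge1-2\vartheta+\vartheta q_i$ everywhere. Then $z_i(x)+c_iq_i(x)u_i(x,y)\ge1-2\vartheta$. Since $u_i(x,\cdot)$ has mean zero under $\delta_xP$, the formula
\[
\wt P_i(x,\dint y)=\frac{z_i(x)+c_iq_i(x)u_i(x,y)}{z_i(x)}\,P(x,\dint y),\qquad i<n,
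\]
defines transition kernels. For $i\ge n$ let $\wt P_i=P$. The Markov property gives
\[
\E[Z_{i+1}\mid X_i,X_{i+1}]=z_i(X_i)+c_iq_i(X_i)\xi_i .
\]
By induction, $\wt p_i$ has density $z_i$ with respect to $\pi$ for $i\le n$. In particular $\wt p_n(f)=\E[Z_nf(X_n)]$. Finally, Lemma~\ref{lem:pairs}(i) with $P'=P$ allows $b_i(x)^2=\chi^2(\delta_xP\,|\,\delta_x\wt P_i)$, and for $i<n$,
\[
\wt p_i(b_i^2)=\E\,\frac{(c_iq_i(X_i)\xi_i)^2}{z_i(X_i)+c_iq_i(X_i)\xi_i}\le\frac{c_i^2s_i^2}{1-2\vartheta}\le\eps^2 .\qedhere
\]
\end{proof}

Now fix $P$ and let $p_0=\wt p_0=\pi$. Denote by $\Omega(\gamma,\eps)$ the supremum of $W(\pi,\wt p_n)$ over all $n$ and all sequences $(\wt P_i)$ that have error pairs with $\sup_i\wt p_i(a_i)\le\gamma$ and $\sup_i\wt p_i(b_i^2)\le\eps^2$. This is the best perturbation bound available for the given chain.

\begin{thm}\label{thm:opt}
Let $d\le D<\infty$, and let $P$ be reversible with respect to $\pi$ and satisfy Assumption~\ref{ass:W}. Put $m=\min\{n\in\N:\tau(P^n)\le1/2\}$.
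\begin{enumerate}
\item[(i)] We have $\lim_{\eps\downarrow0}\Omega(0,\eps)/\eps=\Sigma$, and for all $\eps\ge0$,
\[
\frac13\Sigma\eps-2mD\eps^2\le\Omega(0,\eps)\le\frac32\Sigma\eps+\frac{24C^2D\eps^2}{1-\rho}.
\]
\item[(ii)] For the trivial metric and all $\gamma,\eps\in[0,1]$,
\[
\frac{\Psi}{101}\le\Omega(\gamma,\eps)\le384\,\Psi,\qquad\text{where }\Psi=\min\{1,\ m\gamma+\Sigma\eps+m\eps^2\}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Apply Theorem~\ref{thm:main} with $E=R=D$, so that $w=1$ and $\theta=0$. This gives the upper bound and $\limsup_{\eps\downarrow0}\Omega(0,\eps)/\eps\le\Sigma$. By Proposition~\ref{prop:lower}, the lower limit is at least $\sqrt{1-2\vartheta}\sum_{k<n}h_k(f)$ for all $f\in\mathcal L$, $n$ and $\vartheta$. By Proposition~\ref{prop:Sigma}(iii) it is therefore at least $\Sigma$.

Next, $h_{k+m}(f)=h_k(P^mf)$ and $2P^mf\in\mathcal L$, so $\sum_{k\ge m}h_k(f)\le\Sigma/2$. As $\Sigma$ is finite by Proposition~\ref{prop:Sigma}(i), we get $\sup_{f\in\mathcal L}\sum_{k<m}h_k(f)\ge\Sigma/2$. Proposition~\ref{prop:lower} with $n=m$ and $\vartheta=1/4$ gives the lower bound.

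(ii) For the trivial metric, $\tau(P)\le1$. Hence Assumption~\ref{ass:W} holds with $C=2$ and $\rho=2^{-1/m}$, and $1/(1-\rho)\le2m$. For $p_0=\pi$ and any $\wt p_0$, Theorem~\ref{thm:main} with $E=R=2$ gives
\begin{equation}\label{eq:tv}
\norm{\pi-\wt p_n}_\tv\le3\cdot2^{-n/m}\norm{\pi-\wt p_0}_\tv+6m\gamma+\tfrac32\Sigma\eps+384\,m\eps^2 .
\end{equation}
Together with $\Omega\le2$ this proves the upper bound.

Since $\tau(P^{m-1})>1/2$, there is $x_0$ with $\norm{\delta_{x_0}P^{m-1}-\pi}_\tv>1/2$. Put $\eta=\max\{\gamma,\eps^2\}/2$ and
\begin{equation}\label{eq:jump}
\wt P_i(x,\cdot)=(1-\eta)P(x,\cdot)+\eta\,\delta_{x_0}P^i .
\end{equation}
Then $\norm{\delta_xP-\delta_x\wt P_i}_\tv\le2\eta$ and $\chi^2(\delta_xP\,|\,\delta_x\wt P_i)\le\eta/(1-\eta)\le2\eta$. So both $(2\eta,0)$ and $(0,\sqrt{2\eta})$ are error pairs, and one of them is admissible. By induction,
\[
\wt p_m=(1-\eta)^m\pi+\big(1-(1-\eta)^m\big)\delta_{x_0}P^{m-1},
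\]
and hence
\[
\Omega(\gamma,\eps)\ge\tfrac12\big(1-\exp(-m\eta)\big)\ge\tfrac17\min\{1,2m\eta\}.
\]
If $2m\eta\ge1$ we are done. Otherwise $m\gamma$ and $m\eps^2$ are both at most $7\,\Omega(\gamma,\eps)$. By (i) with $D=2$, we then have $\Sigma\eps\le3\,\Omega(\gamma,\eps)+12m\eps^2\le87\,\Omega(\gamma,\eps)$. Adding the three estimates completes the proof.
\end{proof}

\begin{rem}
The perturbations above depend on time. Suppose that $d$ generates the topology of $G$ and that $G$ has no isolated points. Then the lower bounds in (i) are also approached by homogeneous kernels, at the cost of arbitrarily small transport and initial errors.

To see this, fix $\eta>0$ and partition $G$ into countably many Borel sets $G_l$, each contained in a nonempty open set $O_l$ of diameter at most $\eta$. Choose successively disjoint nowhere dense Cantor sets $K_{i,l}\subset O_l$ and Borel injections $G_l\to K_{i,l}$. These combine to Borel injections $\iota_i\colon G\to G$ with disjoint ranges and $d(x,\iota_i(x))\le\eta$. Their ranges and inverses are Borel by the Lusin-Souslin theorem. Let $\wt P(\iota_i(x),\cdot)$ be the image of $\wt P_i(x,\cdot)$ under $\iota_{i+1}$, and let $\wt P=P$ elsewhere. If $(\wt X_i)$ is the time-dependent chain, then $(\iota_i(\wt X_i))$ has kernel $\wt P$ and stays within distance $\eta$ of it. By Lemma~\ref{lem:pairs}(iii) and $\tau(P)\le C$, inequality \eqref{eq:pair} holds at $\iota_i(x)$ with the values $a_i(x)+\eta(1+C+b_i(x))$ and $b_i(x)$.
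\end{rem}

\begin{rem}
We do not claim that $\Sigma$ is exact for non-reversible chains, or that the factor $C^2$ in $S$ is optimal.
\end{rem}

\section{Applications}\label{sec:appl}

The first example exhibits the gain in an unbounded Wasserstein distance, in a case where the true bias is known. The other two concern approximate MCMC algorithms.

\subsection{Autoregressive process}

Let $G=\R^2$ with the Euclidean metric, $A=\operatorname{diag}(\rho,0)$ and $B=\operatorname{diag}(\sqrt{1-\rho^2},1)$. With independent standard normal vectors $Z_n$ and a vector $\zeta$ with $\abs\zeta^2\le1-\rho$, consider
\[
X_{n}=AX_{n-1}+BZ_n,\qquad\wt X_{n}=A\wt X_{n-1}+B(Z_n+\zeta).
\]
Both chains start from $\pi=\mathcal N(0,I)$. We have $\tau(P^n)=\rho^n$. The law $\wt p_n$ is a translate of $\pi$, and the length of the translation increases to
\[
\lim_{n\to\infty}W(\pi,\wt p_n)=\Big(\frac{1+\rho}{1-\rho}\,\zeta_1^2+\zeta_2^2\Big)^{1/2}\le\sqrt2 .
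\]
By Lemma~\ref{lem:pairs}(i), $(0,b)$ is an error pair for $b^2=\exp(\abs\zeta^2)-1\le2\abs\zeta^2$. Take $E(x)^2=\abs x^2+2$ and $R^2=6$. Then $\wt p_i(E^2)\le R^2$ and $\eps\le2\abs\zeta$, so \eqref{eq:simple} gives
\[
\sup_nW(\pi,\wt p_n)\le\frac{45\abs\zeta}{\sqrt{1-\rho}} .
\]
For $\zeta_1=\zeta_2$ this is the true order. In the same case $W(\delta_xP,\delta_x\wt P)=\abs{B\zeta}\ge\abs\zeta/\sqrt2$ for every $x$. So the limit of the bound in \cite[Theorem~3.1]{RS18} is at least $\abs\zeta/(\sqrt2(1-\rho))$, whichever Lyapunov function is used.

The example also attains the leading constant. The Gaussian Poincar\'e inequality gives $s_*=1$ in Proposition~\ref{prop:Sigma}(i). Fix $\rho$, let $\zeta_2=0$ and $\zeta_1\to0$, and take $R=\abs\zeta^{-1/2}$. Then $\theta\to0$, $\eps/\abs\zeta\to1$ and $S=o(\abs\zeta)$. Thus the first bound in \eqref{eq:main} is at most $(1+o(1))\abs\zeta\sqrt{(1+\rho)/(1-\rho)}$, which is asymptotically the true bias.

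\subsection{Approximate Metropolis-Hastings algorithms}

Let $Q$ be a proposal kernel and $r(x,y)$ the Metropolis-Hastings ratio for the target $\pi$. Suppose that only a random estimate $r(x,y)\xi_{x,y}$ is available, drawn afresh in each step, where $\xi_{x,y}\ge0$ and $\E\abs{\xi_{x,y}-1}\le s$. Algorithms of this kind are studied in \cite{AFEB16,MRS20}. We consider the lazy kernels $P$ and $\wt P$, which accept a proposal with the probabilities
\[
\alpha(x,y)=\tfrac12\min\{1,r(x,y)\},\qquad\wt\alpha(x,y)=\tfrac12\,\E\min\{1,r(x,y)\xi_{x,y}\}.
\]
The following result needs no stability assumption on $\wt P$.

\begin{cor}
Let $P$ satisfy \eqref{eq:Vunif} and $PV\le\delta V+L$ with $\delta\in(0,1)$. Suppose that $s\le\frac12\sqrt{1-\delta}$ and that $\kappa=\max\{p_0(\sqrt V),4L/(1-\delta)\}$ is finite. Then, for all $n\in\N$,
\[
\norm{p_0P^n-p_0\wt P^n}_\tv\le170\,s\,\kappa^{1/4}\sqrt{\frac{\log(16C\kappa^3)}{1-\rho}} .
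\]
\end{cor}

\begin{proof}
From $\abs{\min\{1,r\xi\}-\min\{1,r\}}\le\min\{1,r\}\abs{\xi-1}$ we get $\abs{\alpha-\wt\alpha}\le s\alpha$, and so $\wt\alpha\ge\alpha/2$. The next state is a function of the proposal and the decision, and $\chi^2$ does not increase under a map. As $\alpha,\wt\alpha\le1/2$, it follows, with $0/0=0$, that
\[
\chi^2(\delta_xP\,|\,\delta_x\wt P)\le\int_G\Big(\frac{(\alpha-\wt\alpha)^2}{\wt\alpha}+\frac{(\alpha-\wt\alpha)^2}{1-\wt\alpha}\Big)Q(x,\dint y)\le\frac32s^2 .
\]
In the same way, $\chi^2(\delta_x\wt P\,|\,\delta_xP)\le s^2$. By the Cauchy-Schwarz inequality and the inequality between the geometric and arithmetic means,
\[
\wt P\sqrt V\le\sqrt{(1+s^2)PV}\le\frac12\Big(\sqrt V+\frac{(1+s^2)(\delta V+L)}{\sqrt V}\Big)\le\frac{3+\delta}4\sqrt V+L .
\]
Also $P\sqrt V\le\sqrt V+L$. By \eqref{eq:holder} with exponent $1/2$, the kernel $P$ is $\sqrt V$-uniformly ergodic with constants $\sqrt{2C}$ and $\sqrt\rho$.

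We apply Theorem~\ref{thm:geom} to $\sqrt V$ with $\gamma_0=0$ and $\eps_0=s\sqrt{3/2}$. The number $\pi(V)$ is finite by \eqref{eq:Vunif}, so the drift condition gives $1\le\pi(V)\le L/(1-\delta)$. Hence $\kappa\ge4$, $1+L\le2\kappa$ and $K\le2\sqrt{2C}\kappa$. Thus $\ell=\log(16C\kappa^3)$ is admissible. Finally, $1-\sqrt\rho\ge(1-\rho)/2$ and $98\sqrt3\le170$.
\end{proof}

\begin{rem}
The corresponding result \cite[Corollary~4.2]{RS18} is stated for absolute errors in $\alpha$ and for the stronger $V$-norm. It requires $s$ to be at most of order $1-\delta$ and gives a bias of order $s/(1-\rho)$. For relative errors and total variation, both $1-\delta$ and $1-\rho$ are now replaced by their square roots. If the estimate uses $N$ samples and $s$ is of order $N^{-1/2}$, then with the other constants fixed the sufficient sample size drops from order $(1-\rho)^{-2}$ to order $(1-\rho)^{-1}$.
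\end{rem}

\subsection{Approximate Gibbs samplers}

Let $P$ be an irreducible random scan Gibbs sampler on a finite product space with $M$ sites. We use the trivial metric. Let $m$ be as in Theorem~\ref{thm:opt}, and let $t_{\rm rel}=1/(1-\beta)$ with $\beta$ as in Proposition~\ref{prop:Sigma}(ii).

\begin{cor}
Let $\wt P_i$ be any kernels with $H(\delta_xP,\delta_x\wt P_i)\le h$ for all $x$ and $i$. Then, for every $\wt p_0$ and $n$,
\[
\norm{\pi-\wt p_n}_\tv\le6\cdot2^{-n/m}+5h\sqrt{t_{\rm rel}}+1548\,mh^2 .
\]
\end{cor}

\begin{proof}
By Lemma~\ref{lem:pairs}(ii) we can use \eqref{eq:tv} with $\gamma=2h^2$ and $\eps=2h$. Since $s_*\le1$, Proposition~\ref{prop:Sigma}(ii) gives $\Sigma\le\sqrt{2t_{\rm rel}}$.
\end{proof}

\begin{rem}
In the rapidly mixing regime $t_{\rm rel}=O(M)$ and $m=O(M\log M)$, the bias is $O(h\sqrt M+h^2M\log M)$. In contrast to \cite{LLS23,LSZ26}, nothing is assumed about the form of the approximate updates or of their stationary distribution. For block updates that are close in relative entropy, and under block factorization, \cite[Theorem~3.2]{LSZ26} gives a stronger stationary bound, which has no term $mh^2$. For general kernels this term is necessary. Indeed, for $h\le1$ the kernels \eqref{eq:jump} with $2\eta=h^2$ are within Hellinger distance $h$ of $P$ and cause a bias of at least $\min\{1,mh^2\}/7$.
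\end{rem}

\end{document}
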